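\documentclass[10pt,twoside]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\sC{\mathscr{C}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cS{{\mathcal S}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\bH{{\bf H}}
\def\pd{{\bf PD}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{On the Critical H\"older Exponent for Irregular Sampling with Reproducing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel interpolation converges along every dense sequence of sampling points if the target lies in the kernel's reproducing kernel Hilbert space (RKHS). We determine the H\"older classes for which some kernel offers the same guarantee. Let $0<\beta\le 1$, and let $\Omega\subset\R^d$ be compact with interior points. There is a continuous positive definite kernel on $\Omega$ whose interpolants converge uniformly for all $\beta$-H\"older functions and all dense sequences if and only if $d<2+2\beta$. Moreover, in every dimension $d\ge3$, every kernel fails for some function of smoothness $d/2-1$.
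\end{abstract}

%=============================================
\section{Introduction}
%=============================================
In learning theory and in geostatistics, a function $f$ on a compact set $\Omega\subset\R^d$ often has to be recovered from samples whose positions cannot be chosen. Interpolation by a positive definite kernel $K$ is a standard method for this task~\cite{Wendland2005}, and its analysis rests on the RKHS $\cH_{K,\Omega}$ of the kernel~\cite{Aronszajn1950}.

\medskip
Iske~\cite{Iske2025} has recently emphasized how little is needed for uniform convergence: $K$ is continuous, the sampling points are dense, and $f\in\cH_{K,\Omega}$. He asks for weaker conditions, and for kernels that accommodate given continuous or H\"older continuous targets. The condition on $f$ is indeed restrictive. No RKHS contains all continuous functions on a ball (Steinwart~\cite{Steinwart2024}), and an RKHS with a bounded kernel can contain all $\beta$-H\"older functions only if $\beta\ge d/2$ (Sch\"olpple and Steinwart~\cite{SS2023}).

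\medskip
Interpolants may converge for targets outside $\cH_{K,\Omega}$, however. This is known for Sobolev kernels and surface splines when the points are quasi-uniform~\cite{BL2004,EVH2025,HNW2010,NWW2006}. For arbitrary dense points, convergence for all continuous targets was claimed for a class of stationary kernels in~\cite{YS1985}. Vazquez and Bect~\cite{VB2009} found the proof to be flawed, and they posed the problem of describing the targets for which convergence holds regardless of the points.

\medskip
In this work, we keep the minimalistic assumptions of~\cite{Iske2025} on the kernel and on the points, and we ask which H\"older classes can be recovered by {\em some} kernel. The critical exponent turns out to be $d/2-1$, one less than for the inclusion in an RKHS. In the plane, one kernel recovers all H\"older continuous functions. In $\R^3$, exactly the exponents $\beta>1/2$ are possible. For $d\ge4$, no kernel recovers all continuously differentiable functions.

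\medskip
The paper is organized as follows. We collect two facts on kernel interpolation (Section~\ref{sec:features}) and state the main result (Section~\ref{sec:problem}). We then prove divergence for all kernels at the critical exponent (Section~\ref{sec:div}). Finally, we construct a kernel (Section~\ref{sec:kernel}) whose interpolants converge above that exponent (Section~\ref{sec:conv}).

%=============================================
\section{Two Key Features of Kernel Interpolation}
\label{sec:features}
%=============================================
Let $\Omega\subset\R^d$ be compact. We write $K\in\pd(\Omega)$ if $K:\Omega\times\Omega\to\R$ is continuous and symmetric, and the matrix $(K(x,y))_{x,y\in X}$ is positive definite for each finite $X\subset\Omega$. We put $K_x=K(x,\cdot)$ and $\cS_{K,X}={\rm span}\{K_x : x\in X\}$, and $\|\cdot\|_K$ is the norm of $\cH_{K,\Omega}$. For finite $X$, any function $f$ on $\Omega$ has a unique interpolant $s_{f,X}\in\cS_{K,X}$.

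\bigskip
{\bf Feature 1:} For $f\in\cH_{K,\Omega}$, the interpolant $s_{f,X}$ is the orthogonal projection of $f$ onto $\cS_{K,X}$. In particular, $\|s_{f,X}\|_K^2=(s_{f,X},f)_K$.

\bigskip
{\bf Feature 2:} Let $x\mapsto e_x$ be a continuous map from $\Omega$ into a real Hilbert space $\bH$, with $(e_x)_{x\in\Omega}$ linearly independent. Then $K(x,y)=(e_x,e_y)$ lies in $\pd(\Omega)$. Each $u\in\bH$ defines a function $Iu(x)=(u,e_x)$. For finite $X\subset\Omega$ and $y\in\Omega$, the {\em error functional}
$$
 \sigma(f)=f(y)-s_{f,X}(y)
$$
is a finite linear combination of point evaluations. So there is $G\in\bH$ with
\begin{equation}\label{eq:G}
 (G,u)=\sigma(Iu)\qquad\mbox{for all } u\in\bH .
\end{equation}
For $x\in X$ we have $IG(x)=\sigma(K_x)=0$, and hence $\|G\|^2=IG(y)=(G,e_y-e_x)$. This gives
\begin{equation}\label{eq:Gnorm}
 IG|_X=0,\qquad \|G\|\le\|e_y\|,\qquad \|G\|\le\min_{x\in X}\|e_y-e_x\| .
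\end{equation}

%=============================================
\section{Problem Formulation and Main Result}
\label{sec:problem}
%=============================================
For $\beta>0$, let $\sC^\beta$ be the Banach space of functions on $\R^d$ with bounded continuous derivatives up to order $\lfloor\beta\rfloor$, where for $\beta\notin\N$ the highest derivatives are H\"older continuous with exponent $\beta-\lfloor\beta\rfloor$. Its norm is $\|\cdot\|_\beta$. By a {\em dense sequence} we mean a sequence $(x_n)_{n\in\N}$ of pairwise distinct points in $\Omega$ such that the fill distances $\max_{y\in\Omega}{\rm dist}(y,X_n)$ of the sets $X_n=\{x_1,\ldots,x_n\}$ tend to zero.

\begin{definition}
A kernel $K\in\pd(\Omega)$ {\em recovers} a class of functions if $s_{f,X_n}\to f$ uniformly on $\Omega$, for every $f$ in the class and every dense sequence.
\end{definition}

By~\cite{Iske2025}, each kernel recovers its own RKHS. Hence, for $\beta>d/2$, the class $\sC^\beta$ is recovered by the kernel of any Sobolev space $H^s(\R^d)$ with $d/2<s<\beta$.

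\medskip
{\bf Problem Formulation:} For which $d$ and $0<\beta\le1$ is there a kernel that recovers the {\em $\beta$-H\"older functions}, i.e., all $f$ with $|f(x)-f(y)|\le C_f|x-y|^\beta$ on $\Omega$?

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be compact with interior points, and let $0<\beta\le1$. Some $K\in\pd(\Omega)$ recovers the $\beta$-H\"older functions if and only if
$$
 \beta>\frac d2-1 .
$$
One kernel serves all these exponents at once.
\end{theorem}

Necessity follows from Theorem~\ref{thm:div}. Sufficiency follows from Theorem~\ref{thm:conv}, where for $d=1$ we regard $\Omega$ as a subset of the plane.

%=============================================
\section{Divergence at the Critical Exponent}
\label{sec:div}
%=============================================

\subsection{A Consequence of Convergence}
If $K$ recovers $\sC^\beta$, then a function from $\cS_{K,\Omega}$ can be matched, at a small cost in the RKHS norm, on every slightly perturbed copy of its zero set.

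\begin{lemma}\label{lem:level}
Let $\Omega$ have interior points, and let $K$ recover $\sC^\beta$. Then there is a finite set $X_0\subset\Omega$ with the following property. If $g\in\cS_{K,\Omega}$ and $\psi\in\sC^\beta$ vanish on $X_0$, then there is $u\in\cH_{K,\Omega}$ with
$$
 u=g\ \mbox{ on }\{x\in\Omega: g(x)=\psi(x)\},\qquad \|u\|_K^2\le C_g\|\psi\|_\beta .
$$
The constant $C_g$ is bounded on bounded subsets of finite-dimensional spaces.
\end{lemma}

\begin{proof}
There are a finite set $X_0$ and a constant $C$ with $\|s_{f,X}\|_\infty\le C\|f\|_\beta$ for all $f\in\sC^\beta$ and all finite $X\supset X_0$. Otherwise we could choose nested finite sets with dense union whose interpolation operators $\sC^\beta\to\sC(\Omega)$ have unbounded norms, contradicting the Banach--Steinhaus theorem.

Let $g=\sum_ic_iK_{y_i}$. For finite $X$ with $X_0\subset X\subset\{g=\psi\}$, Feature~1 gives
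$$
 \|s_{g,X}\|_K^2=(s_{\psi,X},g)_K=\sum_ic_i\,s_{\psi,X}(y_i)\le C\|\psi\|_\beta\sum_i|c_i| .
$$
The same bound then holds for the orthogonal projection $u$ of $g$ onto the closed span of $\{K_x: g(x)=\psi(x)\}$.
\end{proof}

\subsection{Divergence for All Kernels}
We contradict Lemma~\ref{lem:level} with a perturbation $\psi$ of small size $w$ that has two parts. A rapid oscillation forces $u$ to match, on average, also the slope of $g$ across the level set. This is the effect by which a rough wall enforces an additional boundary condition (cf.~\cite{CFS2003}). A slowly varying part makes the cost of matching the slope large compared with $w$. As $K$ is merely continuous, we have to average over a family of level sets, in the spirit of Kaufman's Fourier proof of the projection theorem~\cite{Kaufman1968}.

\begin{theorem}\label{thm:div}
Let $d\ge3$, and let $\Omega\subset\R^d$ be compact with interior points. Then no $K\in\pd(\Omega)$ recovers $\sC^{d/2-1}$.
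\end{theorem}

\begin{proof}
Put $n=d-2$ and $\beta=n/2$, and suppose that $K$ recovers $\sC^\beta$. Take $X_0$ from Lemma~\ref{lem:level}. After a similarity transformation, $[-3,3]^d\subset\Omega\setminus X_0$. We write $x=(x',\tau)\in\R^2\times\R^n$, $Z=[0,1]^2$ and $T=[0,1]^n$. Constants in this proof do not depend on the parameters $w,k,\eps,\eta$ introduced below.

\medskip
{\em Step 1: Coordinates.}
Fix a smooth function $\varphi$ supported in $[-3,3]^d$, with $\varphi=1$ on $[-2,2]^d$. We interpolate $\varphi$ and the two components of $\varphi x'$ along a dense sequence that starts with $X_0$. This yields $g_0,g_1,g_2\in\cS_{K,\Omega}$, vanishing on $X_0$, such that
$$
 \tfrac12\le g_0\le2,\qquad |\Phi(x)-x'|\le1\quad\mbox{on }[-2,2]^d,\qquad\mbox{where }\Phi=(g_1,g_2)/g_0 .
$$
For $(z,\tau)\in Z\times T$, the map $x'\mapsto z+x'-\Phi(x',\tau)$ sends $[-2,2]^2$ into itself. By Brouwer's theorem there is a point $\xi=(x',\tau)\in[-2,2]^d$ with $\Phi(\xi)=z$. Choosing the lexicographically smallest one makes $\xi=\xi(z,\tau)$ a Borel map. We put $b=b(z,\tau)=1/g_0(\xi)\in[\frac12,2]$.

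\medskip
{\em Step 2: A random function.}
Choose $p:\R^n\to\R^N$, with components in $\sC^\beta$, such that
\begin{equation}\label{eq:energy}
 \int_T\int_T|p(\tau)-p(\tau')|^{-1}\,d\tau\,d\tau'<\infty .
\end{equation}
For $n\ge2$ we take $p(\tau)=\tau$ on $T$. For $n=1$ we take the standard parametrization of the von Koch curve. There $|p(\tau)-p(\tau')|$ is comparable to $|\tau-\tau'|^{\log3/\log4}$, and this exponent lies between $\beta=1/2$ and $1$.

Let $\gamma\in\R^{1+N}$ be random, with a smooth, even, compactly supported density, and put $\chi(\tau)=\gamma\cdot(1,p(\tau))$. For $b,b'\in[\frac12,2]$ we have
$$
 |b\,(1,p(\tau))-b'\,(1,p(\tau'))|\gtrsim|p(\tau)-p(\tau')| .
$$
Let $R$ be a measurable function on $Z\times T$, not depending on $\gamma$, with values in the unit ball of the complexified RKHS. Expanding the square, and using the decay of the characteristic function of $\gamma$, we find for $s\in\R$ that
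\begin{equation}\label{eq:Gamma}
 \E\Big\|\int_Te^{isb\chi}R\,d\tau\Big\|_{L^2(Z)}^2\lesssim\Gamma(s):=\int_T\int_T\frac{d\tau\,d\tau'}{(1+|s|\,|p(\tau)-p(\tau')|)^2}.
\end{equation}
By~\eqref{eq:energy}, $\Gamma$ is integrable on $\R$.

\medskip
{\em Step 3: Test measures.}
Let $0<w\le1$ and $k\in\N^n$. Let $\theta$ be uniformly distributed on $\{1\le|\theta|\le2\}\subset\R^2$, independently of $\gamma$. For $c\in\R$ put
$$
 g=\theta_1g_1+\theta_2g_2-cg_0,\qquad \psi=\varphi\cdot(w\chi+t\,v_k),
$$
where $v_k(\tau)=\cos(2\pi k\cdot\tau)$ and $t=w|k|^{-\beta}$. Then $\|\psi\|_\beta\lesssim w$. On $[-2,2]^d$ the function $\psi$ depends on $\tau$ only.

For $0<\eta\le1$, let $\varrho_\eta$ be the uniform probability density on $[-\eta,\eta]$. Let $\nu$ be the image under $\xi$ of the signed measure
$$
 t^{-1}v_k(\tau)\,\varrho_\eta(\theta\cdot z-b\psi-c)\,dz\,d\tau ,
$$
and put $K_\nu=\int K_x\,d\nu(x)$. We have $\nu=0$ unless $c$ lies in a fixed compact interval. Since $g(\xi)=(\theta\cdot z-c)/b$, the measure $\nu$ is carried by $\{|g-\psi|\le2\eta\}$. Moreover, as $\E\chi=0$,
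\begin{equation}\label{eq:signal}
 \int_\R|\nu|(\Omega)\,dc\le\frac1t,\qquad
 \E\int_\R\nu(g)\,dc=\frac1t\,\E\int_Tv_k\psi\,d\tau=\frac12 .
\end{equation}

Fix $w$, $k$ and $\eps>0$. For given $(\theta,c,\gamma)$, the function $u$ of Lemma~\ref{lem:level} satisfies $|g-u|<\eps$ on $\{|g-\psi|\le2\eta\}$ if $\eta$ is small. After halving $\eta$, the same $u$ serves all nearby parameters. The parameters range over a compact set, so there is a single $\eta$ such that
$$
 |\nu(g)|\le C\sqrt w\,\|K_\nu\|_K+\eps\,|\nu|(\Omega)\qquad\mbox{for all }(\theta,c,\gamma).
$$
We take $\eps=t/4$. Then~\eqref{eq:signal} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lower}
 \frac1w\lesssim\E\int_\R\|K_\nu\|_K^2\,dc .
\end{equation}

\medskip
{\em Step 4: Fourier estimate.}
For a vector-valued $F\in L^2(Z)$, extended by zero to $\R^2$, and $\omega\in\R$, put $[F]_\omega^2=\E_\theta\|\hat F(\omega\theta)\|_K^2$. Then
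\begin{equation}\label{eq:semi}
 [F]_\omega^2\lesssim\omega^{-2}\int_{|\zeta|\ge|\omega|}\|\hat F(\zeta)\|_K^2\,d\zeta,\qquad
 [F]_\omega^2\lesssim\frac{\|F\|_{L^2(Z)}^2}{1+\omega^2}.
\end{equation}
Plancherel's theorem in the variable $c$ and $|\hat\varrho_\eta|\le1$ turn~\eqref{eq:lower} into
\begin{equation}\label{eq:split}
 \frac1w\lesssim\frac1{t^2}\,\E\int_\R[A_{k,\omega}]_\omega^2\,d\omega+\E\int_\R[B_{k,\omega}]_\omega^2\,d\omega ,
\end{equation}
where
$$
 A_{k,\omega}=\int_Tv_k\,e^{i\omega wb\chi}K_\xi\,d\tau,\qquad
 B_{k,\omega}=\int_Tv_k\,\frac{e^{i\omega btv_k}-1}{t}\,e^{i\omega wb\chi}K_\xi\,d\tau .
$$

Keep $w$ fixed. By~\eqref{eq:semi} and Bessel's inequality in $\tau$, the numbers $\alpha_k=\E\int[A_{k,\omega}]_\omega^2\,d\omega$ are summable over $k\in\N^n$. Since $\sum_k|k|^{-n}=\infty$, there is a sequence of indices with $|k|\to\infty$ and $|k|^n\alpha_k\to0$. Along this sequence the first term in~\eqref{eq:split}, which equals $w^{-2}|k|^n\alpha_k$, tends to zero.

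For the second term, note that $v_k(e^{i\omega btv_k}-1)/t=i\omega bv_k^2+O(\omega^2t)$, and that its modulus is at most $2|\omega|$. For fixed $\omega$ and $\gamma$, the Riemann--Lebesgue lemma gives, boundedly and in $L^2(Z)$,
$$
 B_{k,\omega}\longrightarrow\tfrac{i\omega}2\,F_{\omega w},\qquad\mbox{where }F_s=\int_Tb\,e^{isb\chi}K_\xi\,d\tau .
$$
By~\eqref{eq:Gamma} and~\eqref{eq:semi} we have $\E[B_{k,\omega}]_\omega^2\lesssim\Gamma(\omega w)$, so dominated convergence applies. Passing to the limit in~\eqref{eq:split} and substituting $s=\omega w$, we obtain
$$
 1\lesssim w\,\E\int_\R\omega^2[F_{\omega w}]_\omega^2\,d\omega
 \lesssim\E\int_\R\int_{|\zeta|\ge|s|/w}\|\hat F_s(\zeta)\|_K^2\,d\zeta\,ds .
$$
The functions $F_s$ do not depend on $w$, and $\E\int\|F_s\|_{L^2(Z)}^2\,ds<\infty$ by~\eqref{eq:Gamma}. So the right hand side tends to zero as $w\to0$, a contradiction.
\end{proof}

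%=============================================
\section{Construction of the Kernel}
\label{sec:kernel}
%=============================================
We start afresh with the notation. Let $d\ge2$, and let $\Sigma\supset\Omega$ be a $d$-simplex. The kernel is a sum over generations $k\ge k_0$, each of which reduces the mesh size by a large factor $L$. Outside a thin neighbourhood of a $(d-2)$-dimensional skeleton, all functions of earlier generations will factor through a graph, the network of {\em wires}. On a graph, a maximum principle is available. It allows us to refine two directions almost for free, while each of the other $d-2$ directions costs a factor $\sqrt L$.

The parameters of generation $k$ are
$$
 L=2^{k^2},\qquad m=6^k,\qquad M=2^m,\qquad \delta=m^{-2},\qquad a=\delta^{d+1},
$$
and they carry the index $k$ where necessary. Constants $C$, and those in $\lesssim$ and $O(\cdot)$, depend on $d$ only. The number $k_0$ is taken large in terms of these constants. Factors $C^k$, such as powers of $m$ and $1/a$, will be harmless.

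\subsection{Triangulations}
A {\em simplex} of a triangulation is a closed $d$-simplex. A triangulation is {\em coloured} if its vertices are labelled by $0,\ldots,d$ so that each simplex receives all labels. The barycentric coordinates $x_0,\ldots,x_d$, numbered by colour, are then continuous on $\Sigma$. We start from $\cP_{k_0}=\{\Sigma\}$. Given a coloured triangulation $\cP_k$, we define refinements $\cQ_k$ and $\cP_{k+1}$, and a map $\pi_k:\Sigma\to\Sigma$.

\medskip
{\bf The triangulation $\cQ_k$.}
On $P\in\cP_k$ put $t=x_0+x_1$ and $z=x_1/t$. The edge $\{t=1\}$, parametrized by $z\in[0,1]$, is the {\em wire} of $P$. Its points with $Mz\in{\mathbb Z}$ are the {\em nodes}. Let
$$
 t_j=\frac j{mL}\quad(0\le j\le m),\qquad t_j=\frac{j-m+1}L\quad(m\le j\le m+L-1).
$$
We cut {\em layer} $j$, the set $\{t_j\le t\le t_{j+1}\}$, into the convex polytopes $\{z\in J\}$, where $J\subset[0,1]$ runs through the closed dyadic intervals of length $2^{-\min(j,m)}$. Layer $0$ remains uncut.

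The {\em cells} are the relatively open faces of these polytopes, including their interiors. On the interface of layers $j$ and $j+1$ we use only the faces from layer $j+1$. The boundary of each cell is then a union of $O(1)$ cells. Coning the cells from their barycentres, in the order of increasing dimension, gives $\cQ_k$. Simplices in layer $0$ are {\em core simplices}. The others are {\em wire simplices}, and such a simplex $Q$ inherits the interval $J(Q)$ of its polytope. We regard $J(Q)$ as a part of the wire of $P$.

\medskip
{\bf The map $\pi_k$.}
A vertex $v$ of $\cQ_k$ with $t(v)\ge t_1$ is a {\em wire vertex}. It is sent to the node whose parameter is the infimum of $z$ on the cell with barycentre $v$. All other vertices are fixed. We extend $\pi_k$ affinely to the simplices of $\cQ_k$. Each face of $P$ is mapped into itself. Because of the colouring, the definitions of $\cQ_k$ and $\pi_k$ agree on common faces of different $P$.

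\medskip
{\bf The triangulation $\cP_{k+1}$.}
We cut each $Q\in\cQ_k$ along the hyperplanes on which one of its own barycentric coordinates is a multiple of $m^{-3}$, and along those on which one of $x_3,\ldots,x_d$ is a multiple of $1/L$. Let $\cP_{k+1}$ be the barycentric subdivision of the resulting polytopal complex. It is coloured by the dimensions of the cells.

\medskip
We write $Q\sim Q'$ if $Q,Q'\in\cQ_k$ intersect, which includes $Q=Q'$. Let $D=D_k$ be the largest number of simplices of $\cP_k$, or of $\cQ_k$, that meet one simplex of the same triangulation. For dyadic intervals $J\subset[0,1]$ we put $c_J=1$ if $|J|>1/M$, and $c_J=L$ if $|J|=1/M$. Shorter intervals will not occur. Note that $\sum_Jc_J|J|^2\lesssim1$.

\begin{lemma}\label{lem:geo}
The construction has the following properties.
\begin{enumerate}
\item[(a)] Each $P\in\cP_k$ contains $O(1)$ core simplices, and $O(c_J)$ wire simplices $Q$ with $J(Q)=J$.
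\item[(b)] For a wire simplex $Q$ we have $\pi_k(Q)\subset J(Q)$. The images of two of its vertices are equal, or they are the endpoints of $J(Q)$, or (if $|J(Q)|>1/M$) those of one of its halves. For wire simplices $Q\sim Q'$, the intervals $J(Q)$ and $J(Q')$ intersect, and their lengths differ by a factor of at most $2$.
\item[(c)] Each $Q\in\cQ_k$ contains at most $C^kL^{d-2}$ simplices of $\cP_{k+1}$. Their diameters are $O(m^{-3})$ in the barycentric coordinates of $Q$, and $O(1/L)$ in those of the simplex $P\in\cP_k$ containing $Q$.
\item[(d)] $D\le C^k$, $\ L\,|\cP_k|\le M^{1/2}$ and $|\cQ_k|\le M^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every polytope above has $O(1)$ cells in its closure, and so it contains $O(1)$ simplices. An interval $J$ occurs in at most $c_J$ layers. This gives (a) and the count in (c), and (b) is immediate from the definitions.

On a polytope of layer $j$, both $t$ and $x_1=tz$ vary by $O(1/L)$, since either $t\le1/L$ or $|J|=1/M$. After the second subdivision the same holds for $x_3,\ldots,x_d$, and hence for all coordinates. This proves (c).

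Each subdivision multiplies the number of simplices through a point by $O(1)$, so $D\le C^k$. Finally, if $L|\cP_k|\le M^{1/2}$, then $|\cQ_k|\le|\cP_{k+1}|\le C^kM^{3/2}L^{d-2}\le M^2$. Hence $L_{k+1}|\cP_{k+1}|\le M^3=M_{k+1}^{1/2}$, and (d) follows by induction.
\end{proof}

The map $\pi_{k+1}\circ\cdots\circ\pi_j$ is affine on each simplex of $\cQ_j$. By (c), composing it with $\pi_{j+1}$ changes it by $O(m_j^{-3})\,{\rm diam}\,\Sigma$. Hence
$$
 \Phi_k=\lim_{j\to\infty}\pi_{k+1}\circ\cdots\circ\pi_j
$$
exists and is continuous. It maps each simplex of $\cQ_k$ into itself, and $\Phi_{k-1}=\pi_k\circ\Phi_k$.

\subsection{Function Spaces}
We identify a simplex $Q$ with the standard simplex in $\R^{d+1}$, and we put
$$
 Q(r)=\Big\{\zeta\in\C^{d+1}:\ \sum_i\zeta_i=1,\ \|\zeta-x\|_1<r\mbox{ for some }x\in Q\Big\}.
$$
Let $\cV_k$ be the space of continuous functions $g:\Sigma\to\R$ whose restriction to each $Q\in\cQ_k$ has a square integrable holomorphic extension to $Q(\delta)$. It is a Hilbert space with
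$$
 \|g\|^2=\sum_{Q\in\cQ_k}\|g\|_Q^2,\qquad
 \|g\|_Q^2=\frac{1}{a^2\,{\rm vol}\,Q(\delta)}\int_{Q(\delta)}|g|^2 .
$$

Let $\cW_k$ be the space of real functions $N$ on the nodes of all wires of $\cP_k$. On the wire of $P$, let $\Delta_JN$ be the increment of $N$ over $J$. We put
$$
 \cE_P(N)=N(0)^2+\sum_Jc_J(\Delta_JN)^2,\qquad \|N\|_P^2=\frac{Dm^3}{a^2}\,\cE_P(N),
$$
and $\|N\|^2=\sum_P\|N\|_P^2$. The associated bilinear form is $\cE_P(\cdot,\cdot)$. The {\em lift} $N^\sharp\in\cV_k$ is affine on each simplex of $\cQ_k$. It equals $N(\pi_kv)$ at wire vertices $v$, and zero at all other vertices.

Each node is joined to $0$ by at most $m$ dyadic intervals, so
\begin{equation}\label{eq:wiresup}
 \max N^2\lesssim m\,\cE_P(N)\qquad\mbox{on the wire of }P.
\end{equation}
Together with the mean value inequality, this gives for $Q\subset P$
\begin{equation}\label{eq:point}
 \sup_{Q(\delta/2)}|g|\lesssim\delta\|g\|_Q,\qquad
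 \sup_{Q(\delta)}|N^\sharp|\lesssim\delta\|N\|_P,\qquad
 \|g\|_Q\le\frac1a\sup_{Q(\delta)}|g| .
\end{equation}

Now we define $\bH=\bigoplus_{k\ge k_0}(\cV_k\oplus\cW_k)$ and
$$
 Iu=\sum_k(g_k+N_k^\sharp)\circ\Phi_k\qquad\mbox{for }u=(g_k,N_k)_k\in\bH .
$$
By~\eqref{eq:point} and Cauchy's estimates, $Iu(x)=(u,e_x)$, where $e_x$ depends continuously on $x$ and $\|e_x\|\le1$. The hat functions of $\cQ_k$, composed with $\Phi_k$, lie in the range of $I$. They form a partition of unity subordinate to the vertex stars of $\cQ_k$, whose diameters tend to zero. So the vectors $e_x$ are linearly independent, and Feature~2 yields our kernel
\begin{equation}\label{eq:kernel}
 K(x,y)=(e_x,e_y),\qquad K\in\pd(\Omega).
\end{equation}

%=============================================
\section{Convergence above the Critical Exponent}
\label{sec:conv}
%=============================================
Fix a non-empty finite set $X\subset\Omega$ and a point $y\in\Omega$. From now on, $G=(g_k,N_k)_k$ is the element of $\bH$ in~\eqref{eq:G}, so that $\|G\|\le1$. No estimate below depends on $X$ or $y$.

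\subsection{Local Energies}
For $Q\in\cQ_k$ and $P\in\cP_k$ we define the {\em local energies}
\begin{align*}
 E(Q)&=\|g_k\|_Q^2+\sum_{j>k}\Big(\sum_{Q'\in\cQ_j,\,Q'\subset Q}\|g_j\|_{Q'}^2+\sum_{P'\in\cP_j,\,P'\subset Q}\|N_j\|_{P'}^2\Big),\\
 E(P)&=\|N_k\|_P^2+\sum_{Q\in\cQ_k,\,Q\subset P}E(Q).
\end{align*}
Our aim is to bound
$$
 S_k=\sum_{P\in\cP_k}E(P)^{1/2}\qquad\mbox{and}\qquad S_k'=\sum_{Q\in\cQ_k}E(Q)^{1/2}.
$$
Lemma~\ref{lem:geo}(c) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
 S_{k_0}\le1,\qquad S_{k+1}\le C^kL^{d/2-1}S_k' .
\end{equation}
The main task is to bound $S_k'$ by $S_k$ without losing a power of $L$.

\medskip
Fix $k$. Let $G^+\in\bH$ consist of the component $g_k$ and of all components of $G$ from later generations. Then
$$
 IG=U\circ\Phi_k+IG^+,\qquad\mbox{where }U=\ell\circ\pi_k+N_k^\sharp
$$
and $\ell=\sum_{i<k}(g_i+N_i^\sharp)\circ\pi_{i+1}\circ\cdots\circ\pi_{k-1}$. Let $P\in\cP_k$ and $i<k$. By Lemma~\ref{lem:geo}(c), the affine map $\pi_{i+1}\circ\cdots\circ\pi_{k-1}|_P$ sends $P(100)$ into $Q'(\delta_i/2)$ for some $Q'\in\cQ_i$. So, by~\eqref{eq:point},
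\begin{equation}\label{eq:old}
 \ell|_P\mbox{ extends holomorphically to }P(100),\mbox{ with }|\ell|\lesssim1 .
\end{equation}
In particular $U\in\cV_k$, and $|U|\lesssim1$ on each $Q(\delta)$. Applying~\eqref{eq:point} along nested simplices, we also obtain
\begin{equation}\label{eq:fine}
 |IG^+|\le E(Q)^{1/2}\ \mbox{ on }Q,\qquad
 |N_k^\sharp\circ\Phi_k+IG^+|\le E(P)^{1/2}\ \mbox{ on }P .
\end{equation}

The spaces were chosen so that $G^+$ can be multiplied by strongly varying weights.

\begin{lemma}\label{lem:weight}
Let $\omega=e^\lambda$, where $\lambda$ is continuous on $\Sigma$, affine on each simplex of $\cQ_k$, and $|\lambda|\le10m$. Then there is $u\in\bH$ with
$$
 Iu=(\omega\circ\Phi_k)\,IG^+\qquad\mbox{and}\qquad (G,u)\ge\frac12\sum_{Q\in\cQ_k}E(Q)\min_Q\omega .
$$
\end{lemma}

\begin{proof}
In generation $k$ we take the component $(\omega g_k,0)$. At each point of $Q(\delta)$, the value of $\lambda$ is within $O(\delta m)$ of one of its values on $Q$. Hence ${\rm Re}\,\omega\ge\frac12\min_Q\omega$ on $Q(\delta)$, and $(g_k,\omega g_k)_Q\ge\frac12\|g_k\|_Q^2\min_Q\omega$.

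For $j>k$ put $\omega_j=\omega\circ\pi_{k+1}\circ\cdots\circ\pi_{j-1}$. We take the component
$$
 \big((\omega_j\circ\pi_j)\,g_j+R_j,\ \omega_jN_j\big),\qquad R_j=(\omega_j\circ\pi_j)N_j^\sharp-(\omega_jN_j)^\sharp .
$$
This gives the required function $Iu$. Let $P\in\cP_j$ be contained in $Q\in\cQ_k$, and put $\omega_P=\min_P\omega_j\ge\min_Q\omega$. By Lemma~\ref{lem:geo}(c), the affine function $\log\omega_j|_P$ has oscillation $O(m_k/m_{j-1}^3)=O(\delta_j)$. So $\omega_j/\omega_P-1$ and its Lipschitz constant are $O(\delta_j)$ on $P(1)$.

By~\eqref{eq:wiresup} and $\sum_Jc_J|J|^2\lesssim1$, it follows that
$$
 \cE_P\big((\omega_j-\omega_P)N_j\big)\lesssim\delta_j^2m_j\,\omega_P^2\,\cE_P(N_j).
$$
For $Q'\in\cQ_j$ with $Q'\subset P$, we have on $Q'(\delta_j)$
$$
 R_j(\zeta)=\sum_v\zeta_v\big(\omega_j(\pi_j\zeta)-\omega_j(\pi_jv)\big)N_j^\sharp(v),
$$
where $v$ runs through the vertices of $Q'$. Thus $|R_j|\lesssim\delta_j\omega_P\,{\rm diam}(\pi_jQ')\max|N_j|$, with the diameter taken in the coordinates of $P$ and the maximum on its wire. By Lemma~\ref{lem:geo}(a),(b), the squares of these diameters have sum $O(1)$. Hence $\sum_{Q'\subset P}\|R_j\|_{Q'}^2\lesssim\delta_j^2\omega_P^2\|N_j\|_P^2$.

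So, on $P$, the new component differs from $\omega_P\cdot(g_j,N_j)$ by a relative error $O(\delta_jm_j^{1/2})\le\frac12$ in norm. This shows that $u\in\bH$, and summation over $P$ and $j$ gives the inequality.
\end{proof}

We call $Q\in\cQ_k$ {\em active} if some $Q'\sim Q$ meets $X\cup\{y\}$.

\begin{corollary}\label{cor:inactive}
The sum of $E(Q)^{1/2}$ over all inactive $Q\in\cQ_k$ is at most $2$.
\end{corollary}

\begin{proof}
Let $Q$ be inactive. Apply Lemma~\ref{lem:weight} with $\omega=1$ at the vertices of $Q$ and $\omega=M^{-4}$ at all other vertices. Then $I(u-M^{-4}G^+)$ vanishes on $X\cup\{y\}$. By~\eqref{eq:G}, $\frac12E(Q)\le(G,u)=M^{-4}\|G^+\|^2\le M^{-4}$. Now use $|\cQ_k|\le M^2$.
\end{proof}

\subsection{Truncation along the Wires}
The function $\ell$ is not controlled by the local energies, since $X$ may lie close to its zeros. We therefore replace it by a truncated function.

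Put $\eps=M^{-2}$, and let $B$ be a large constant depending on $d$ only. For a function $\rho$ on $\cQ_k$ we write $\rho^*(Q)=\max_{Q'\sim Q}\rho(Q')$. Given $\tilde\ell\in\cW_k$, let $\rho(Q)=B$ if $Q$ is a core simplex or contains $y$, and otherwise let
$$
 \rho(Q)=\eps+\sup_{Q(\delta)}|\ell\circ\pi_k-\tilde\ell^\sharp| .
$$

\begin{lemma}\label{lem:trunc}
There is $\tilde\ell\in\cW_k$ with $|\tilde\ell|\lesssim1$ such that, for all $N\in\cW_k$,
\begin{align}
 \sum_{P\in\cP_k}|\cE_P(\tilde\ell,N)|&\le C^k(1+S_k)\max|N|,\label{eq:tr1}\\
 \sum_{Q\in\cQ_k}\min\big(E(Q)^{1/2},\rho^*(Q)\big)&\le C^k(1+S_k).\label{eq:tr2}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:old} and Taylor expansion, on each wire there is a real polynomial $p$ of degree at most $m$ with $|p-\ell|\lesssim\eps$ for complex $|z|\le10$. After adding an affine function, $p=\ell$ at both endpoints. Let $\tau$ be affine on each wire, with the values
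$$
 \tau(b)=M^{-1/2}+10\max_{P\ni b}E(P)^{1/2}
$$
at its endpoints $b$. Both $p$ and $\tau$ are continuous on the network of wires, and they have Lipschitz constants $O(1)$ in $z$. We put $\tilde\ell=\max(-\tau,\min(p,\tau))$. If $\tau_P$ is the maximum of $\tau$ on the wire of $P$, then Lemma~\ref{lem:geo}(d) gives
\begin{equation}\label{eq:tau}
 \sum_P\tau_P\le C^k(1+S_k).
\end{equation}

On the wire of $P$, the function $\tilde\ell$ consists of $O(m)$ monotone polynomial pieces. So $\tilde\ell$ has total variation $O(m\tau_P)$, and its derivative has total variation $O(m)$. The term at $0$ and the intervals with $|J|>1/M$ therefore contribute $O(m^2\tau_P)\max|N|$ to $\cE_P(\tilde\ell,N)$. After summation by parts, the intervals with $|J|=1/M$ contribute $O(Lm/M)\max|N|$. Now~\eqref{eq:tr1} follows from~\eqref{eq:tau} and Lemma~\ref{lem:geo}(d).

\medskip
To prove~\eqref{eq:tr2}, call $Q$ {\em exceptional} in the following two cases.
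\begin{itemize}
\item $Q\sim Q'\sim Q''$, where $Q''$ is a core simplex or contains $y$.
\item $Q$ is a wire simplex, $|J(Q)|>1/M$, and $J(Q)$ is within distance $100m|J(Q)|$ of $0$, of $1$, or of a complex zero of $p$. (If $p\equiv0$, we count no zeros.)
\end{itemize}
Each $P$ contains at most $C^k$ exceptional simplices, and hence at most $C^k$ simplices that meet an exceptional one. These contribute at most $C^kS_k$ to~\eqref{eq:tr2}. Inactive simplices are covered by Corollary~\ref{cor:inactive}. It remains to bound, by $C^k(1+S_k)$, the sum of $\rho(Q)$ over the non-exceptional $Q$ that meet an active simplex.

Let $Q\subset P$ be such a simplex, and put $J=J(Q)$. There are wire simplices $Q\sim Q'\sim Q''$ and a point $x\in X\cap Q''$. By Lemma~\ref{lem:geo}(b), the point $z_x=\pi_k\Phi_k(x)$ is within distance $6|J|$ of $J$ along the wires. Since $IG(x)=0$, we infer from~\eqref{eq:fine} that
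\begin{equation}\label{eq:zx}
 M^{-1/2}+10\,|\ell(z_x)|\le\tau(z_x).
\end{equation}

If $|J|=1/M$, then~\eqref{eq:zx} and the Lipschitz bounds give $|p|\le\tau$ on $J$. So $\tilde\ell=p$ on $J$, and $\rho(Q)\lesssim\eps+|J|^2\lesssim\eps$ by Taylor's formula. These simplices contribute $O(1)$ in total.

If $|J|>1/M$, then $z_x$ lies on the wire of $P$, and $\tau(z_x)\le2\min_J\tau$. For complex $z$ within distance $6|J|$ of $J$ we have $|p'(z)|\le\kappa_J|p(z)|$, where
$$
 \kappa_J=\sum_{p(\zeta)=0}\frac2{{\rm dist}(J,\zeta)}\le\frac1{50|J|} ,
$$
zeros being counted with multiplicity. Hence $|p(z)|\le2|p(z_x)|\le\tau(z_x)/5$ for these $z$. Again $\tilde\ell=p$ on $J$, and now $\rho(Q)\lesssim\eps+|J|\kappa_J\tau_P$. For a fixed zero $\zeta$ and a fixed length $|J|$, the quotients $|J|/{\rm dist}(J,\zeta)$ in question have sum $O(m)$. There are at most $m$ zeros and $m$ lengths. So the terms $|J|\kappa_J\tau_P$ from $P$ have sum $O(m^3\tau_P)$, and~\eqref{eq:tau} completes the proof.
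\end{proof}

\subsection{The Main Estimate}
We now test~\eqref{eq:G} with a logarithmic function of the solution, as is customary for elliptic equations with measure data (cf.~\cite{BG1989}).

\begin{proposition}\label{pro:main}
For all $k\ge k_0$ we have $S_k'\le C^k(1+S_k)$.
\end{proposition}

\begin{proof}
Take $\tilde\ell$ and $\rho$ from Lemma~\ref{lem:trunc}, and put $V=\tilde\ell+N_k\in\cW_k$. Let $o(Q)$ be the oscillation of $V^\sharp$ on $Q$ for wire simplices, and $o(Q)=0$ for core simplices. If $B$ is large enough, then $|U-V^\sharp|\le\rho(Q)$ on $Q(\delta)$, and $V^\sharp$ oscillates by at most $o(Q)+\rho(Q)$ on $Q$, for all $Q\in\cQ_k$. For vertices $v$ and simplices $Q$ of $\cQ_k$ put
$$
 T(v)=\max_{Q\ni v}\Big(\max_Q|V^\sharp|+\rho(Q)\Big),\qquad T(Q)=\max_{v\in Q}T(v).
$$
We often omit the argument $Q$ from $E$, $T$, $o^*$ and $\rho^*$. Note that $\eps\le\rho^*\le T\lesssim1$. If $v$ is a vertex of $Q$ and $Q'\sim Q$, then
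\begin{equation}\label{eq:T}
 T(v),\mbox{ and the values of }|V^\sharp|\mbox{ and }|U|\mbox{ on }Q',\mbox{ equal }T(Q)+O(o^*+\rho^*).
\end{equation}

\medskip
{\em Step 1: The test function.}
Let $F(s)={\rm sign}(s)\log(1+|s|/\eps)$. All values of $F$ below are $O(m)$. Let $\omega$ be the weight as in Lemma~\ref{lem:weight} with the vertex values $\omega(v)=F(T(v))/T(v)$. Then $\min_Q\omega\ge(\log2)/T(Q)$. Put
$$
 Y=\omega U-F(V)^\sharp\in\cV_k .
$$
We claim that
\begin{equation}\label{eq:Y}
 \sup_{Q(\delta)}|Y|\lesssim m\min(1,\vartheta),\qquad\mbox{where }\vartheta=(o^*+\rho^*)/T .
\end{equation}
On $Q(\delta)$ we have $|\omega|\lesssim m/\min_{v\in Q}T(v)$ and $|U|\le2\min_{v\in Q}T(v)$, so $|Y|\lesssim m$. Now let $\vartheta$ be small, and let $s$ be a value of $V^\sharp$ on $Q$. The logarithmic derivative of $F(s)/s$, and $F'(s)$, have modulus at most $1/|s|$. So~\eqref{eq:T} gives, on $Q(\delta)$,
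$$
 \omega=\frac{F(s)}s\,(1+O(\vartheta)),\qquad U=s\,(1+O(\vartheta)),\qquad F(V)^\sharp=F(s)+O(\vartheta).
$$
This proves~\eqref{eq:Y}.

We add $(Y,F(V))\in\cV_k\oplus\cW_k$ to the element $u$ of Lemma~\ref{lem:weight}. The sum $u'$ satisfies $Iu'=(\omega\circ\Phi_k)\,IG$, which vanishes on $X$. Hence $(G,u')=Iu'(y)$ by~\eqref{eq:G}. This value is $O(m)$, as $T(v)\ge B$ at the vertices of any simplex containing $y$. Now we insert $N_k=V-\tilde\ell$ and use~\eqref{eq:tr1}. With $\Gamma=\sum_P\cE_P(V,F(V))$ we obtain
\begin{equation}\label{eq:test}
 \frac13\sum_Q\frac ET+\frac{Dm^3}{a^2}\,\Gamma\le C^k(1+S_k)+|(g_k,Y)| .
\end{equation}

\medskip
{\em Step 2: Absorption.}
All terms of $\Gamma$ are non-negative. If $o(Q)>0$, then $o(Q)=|\Delta_JV|$ for an interval $J$ as in Lemma~\ref{lem:geo}(b). Since $F'(s)=1/(\eps+|s|)$,
$$
 \Delta_JV\cdot\Delta_JF(V)\ge\frac{o(Q)^2}{\eps+\max_Q|V^\sharp|}\ge\frac{o(Q)^2}{T(Q')}\qquad\mbox{for all }Q'\sim Q .
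$$
By Lemma~\ref{lem:geo}(a), each $J$ is used $O(c_J)$ times in each $P$. Therefore
\begin{equation}\label{eq:osc}
 \sum_Q\frac{(o^*)^2}T\lesssim D\,\Gamma .
\end{equation}
By~\eqref{eq:point} and~\eqref{eq:Y}, we have $|(g_k,Y)_Q|\lesssim(m/a)\,E^{1/2}\big(o^*/T+\rho^*/T\big)$. We apply Young's inequality to the first summand. For the second we use $\rho^*\le T$, together with Young's inequality if $\rho^*<E^{1/2}$. This gives
$$
 |(g_k,Y)_Q|\le\frac E{8T}+\frac{Cm^2}{a^2}\,\frac{(o^*)^2}T+C^k\min(E^{1/2},\rho^*).
$$
By~\eqref{eq:osc}, and since $m$ is large, the first two terms are absorbed by the left hand side of~\eqref{eq:test} after summation over $Q$. With~\eqref{eq:tr2} we conclude that
\begin{equation}\label{eq:b}
 \sum_Qb(Q)\le C^k(1+S_k),\qquad\mbox{where }b(Q)=\frac ET+\frac{(o^*)^2}T+\min(E^{1/2},\rho^*).
\end{equation}

\medskip
{\em Step 3: Conclusion.}
Let $Q$ be active. If $\rho^*\ge E^{1/2}$, then $E^{1/2}\le b(Q)$. This covers the case where some $Q'\sim Q$ contains $y$. So let $\rho^*<E^{1/2}$, and let $Q'\sim Q$ contain a point $x\in X$. From $IG(x)=0$ and~\eqref{eq:fine} we get $|U(\Phi_kx)|\le E(Q')^{1/2}$. By~\eqref{eq:T} and Young's inequality,
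$$
 T\lesssim E(Q')^{1/2}+(o^*)^2/T+\rho^*\le E(Q')^{1/2}+b(Q).
$$
We also have $E^{1/2}\le E/T+T$. If $Q$ itself meets $X$, we take $Q'=Q$. Young's inequality then gives $T\lesssim b(Q)$, and so $E(Q)^{1/2}\lesssim b(Q)$. In general, it follows that $E(Q)^{1/2}\lesssim b(Q)+b(Q')$. We sum over all active $Q$, and we use~\eqref{eq:b}, $D\le C^k$ and Corollary~\ref{cor:inactive}.
\end{proof}

\subsection{Uniform Convergence}

\begin{theorem}\label{thm:conv}
Let $d\in\{2,3\}$, let $\Omega\subset\R^d$ be compact, and let $K$ be the kernel~\eqref{eq:kernel}. If $f$ is $\beta$-H\"older continuous on $\Omega$, where $d/2-1<\beta\le1$, then $\|s_{f,X}-f\|_\infty\to0$ as the fill distance of the finite set $X\subset\Omega$ tends to zero.
\end{theorem}

\begin{proof}
Extend $f$ to $\Sigma$ with the same H\"older constant $C_f$. Let $r_k$ be the largest Euclidean diameter of a simplex of $\cP_k$. From~\eqref{eq:CS}, Proposition~\ref{pro:main} and Lemma~\ref{lem:geo}(c) we obtain
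\begin{equation}\label{eq:growth}
 S_k'\le2^{(d/2-1)k^3/3+O(k^2)},\qquad r_k\le2^{-k^3/3+O(k^2)},
\end{equation}
where the constants may now depend on $k_0$ and $\Sigma$, but not on $X$ or $y$.

Let $f_k\in\cV_k$ be the piecewise affine interpolant of $f$ at the vertices of $\cQ_k$. Since $\Phi_k$ preserves the simplices of $\cQ_k$, we have $|f-f_k\circ\Phi_k|\le C_fr_k^\beta$. Moreover,
$$
 f_{k+1}\circ\Phi_{k+1}-f_k\circ\Phi_k=w_k\circ\Phi_{k+1},\qquad w_k=f_{k+1}-f_k\circ\pi_{k+1}.
$$
The function $w_k$ is affine on the simplices of $\cQ_{k+1}$, and $|w_k|\le C_fr_k^\beta$. By~\eqref{eq:G} and~\eqref{eq:point},
$$
 |\sigma(w_k\circ\Phi_{k+1})|=|(g_{k+1},w_k)|\le2C_f\,r_k^\beta\,S_{k+1}'/a_{k+1}.
$$
Together with~\eqref{eq:Gnorm}, this gives for every $j\ge k_0$
$$
 |f(y)-s_{f,X}(y)|\le\|f_j\|_{\cV_j}\min_{x\in X}\|e_y-e_x\|+2C_f\sum_{k\ge j}\frac{r_k^\beta S_{k+1}'}{a_{k+1}} .
$$
By~\eqref{eq:growth}, the terms of the series are at most $2^{-(\beta-d/2+1)k^3/3+O(k^2)}$. So the series is small for large $j$, uniformly in $X$ and $y$. For fixed $j$, the first term tends to zero with the fill distance, uniformly in $y$, because $x\mapsto e_x$ is uniformly continuous.
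\end{proof}

%=============================================
\section{Conclusion and Future Work}
%=============================================
If nothing but continuity is assumed of the kernel, and nothing but density of the sampling points, then kernel interpolation can recover the $\beta$-H\"older functions, $0<\beta\le1$, exactly in the dimensions $d<2+2\beta$. In particular, Lipschitz continuity of the target can be sufficient up to dimension three, and it is insufficient for every kernel from dimension four on.

\medskip
For $d\ge4$, Theorem~\ref{thm:div} and the Sobolev kernels show that the infimum of all $\beta$ for which some kernel recovers $\sC^\beta$ lies in $[d/2-1,d/2]$. We have not determined its value. The bounds~\eqref{eq:growth} hold in every dimension, but the piecewise affine approximation in the last proof cannot exploit smoothness $\beta>1$.

\medskip
The kernel~\eqref{eq:kernel} serves as an existence proof and is not meant for computation. It remains to find the critical exponents within smaller classes, such as the translation invariant kernels or the $\alpha$-H\"older continuous kernels of~\cite{Iske2025}.

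\end{document}
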